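# Coordinatewise Convex Combination of Observational and Interventional Estimates: The Sharp Price of Diagonal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix weighted combination of an interventional and a confounded observational regression can report an effect that is larger than both estimates, or smaller than both. We ask how much accuracy is lost if this is forbidden. We show that every fixed weight matrix can be replaced by explicit, data-dependent diagonal weights in $[0,1]$ that keep at least the fraction $\Theta^2=0.348\ldots$ of its reduction in mean squared error. This holds for every treatment, design and confounding bias. Here $\Theta$ is the de Gennes constant of surface superconductivity, and the fraction is best possible in every dimension $p\ge2$. Scalar weights, constant diagonal weights and clipping guarantee no positive fraction. A variant of our estimator always improves on the experiment and approaches the same constant as an effective rank grows. Finally, for all covariances with $p\ge 3$, we compare diagonal weights with all equivariant estimators that never do worse than the experiment. Their average gain over a sufficiently spread Gaussian bias is optimal up to a universal factor.

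## 1 Introduction

Randomized experiments give unbiased estimates of causal effects, but they tend to be small. Observational studies are larger and may be confounded. A natural compromise is a weighted average of the two estimates. For a vector of continuous treatments, Kladny et al. (2023) consider three kinds of weights: a scalar in $[0,1]$, a diagonal matrix with entries in $[0,1]$, and an arbitrary matrix. They derive the oracle in each class and base their estimators on the last.

The last class gives up a useful property. With scalar or diagonal weights, the reported effect of each treatment lies between the two findings for that treatment. If both studies find a benefit, so does their combination, and if they agree exactly, their common value is reported. A full matrix guarantees none of this. It can declare a treatment harmful although both studies found it helpful.

In this work, we determine what it costs to keep the property. For constant weights, essentially the whole benefit of the observational data can be lost. The answer changes when each diagonal weight may depend on the discrepancies between the studies for *all* treatments. The cost is then a universal constant, which we identify exactly.

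Our contributions are as follows:

- We convert any fixed weight matrix into diagonal weights in $[0,1]$ that retain the fraction $\Theta^2$ of its gain, in every coordinate and at every bias (Thm. 4.2). No larger constant is possible (Thm. 4.3).
- We give an explicit version that improves on the interventional estimator under arbitrary confounding and attains the same constant asymptotically (Thm. 4.5).
- For every $p\ge3$ and all covariances, we show that diagonal weights can dominate the interventional estimator, with an average gain of the best possible order (Thm. 4.6).

## 2 Related Work

That a matrix weighted average can leave the box spanned by its two inputs is well known from Bayesian regression (Chamberlain and Leamer, 1976). Oracle weight matrices for merging an unbiased with a biased regression were derived by Chen et al. (2015) and Kladny et al. (2023). Oberst et al. (2022) review the one-dimensional problem.

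The closest work concerns Stein-type shrinkage. Green and Strawderman (1991) shrink an unbiased estimator toward a biased one. Green et al. (2005) and Rosenman et al. (2023) allow the weights to differ across coordinates, but they assume diagonal covariance matrices. In that case the weight matrices of interest are already diagonal, and the positive-part argument of Baranchik (1964) confines them to $[0,1]$.

Regression coefficients are correlated, and then the situation differs. Scalar shrinkage stays inside the box, but the usual scalar rules can dominate only if the trace of the covariance exceeds twice its largest eigenvalue (Bock, 1975). Berger (1976, 1982) and Tan (2015) remove this condition by shrinking along eigenvectors. The positive-part improvement then also acts in the eigenbasis (Tan, 2015, §3.2), so it does not keep individual effects between their two estimates. We know of no earlier bound on the cost of that constraint under general covariance.

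Our proofs use several existing ideas. These are Stein's (1981) risk identity, the link between risk and Fisher information (Brown, 1971; Bickel, 1983), and the restricted Bayes formulation of Hodges and Lehmann (1952). Our estimator is a limited translation rule in the sense of Efron and Morris (1971), with asymmetric, data-dependent limits. The constant $\Theta$ goes back to Saint-James and de Gennes (1963). For Thm. 4.6, we adapt the Gagliardo–Nirenberg and isoperimetric arguments for Sobolev inequalities (see Maz'ya, 2011), together with adaptive column sampling (Deshpande et al., 2006).

## 3 Setting & Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $\mathbf 1$ for the vector of ones.

**Model.** Kladny et al. (2023) study a linear Gaussian structural model with $p$ treatments, causal effect $\alpha\in\mathbb R^p$ and hidden confounders. Given the treatment matrices, the interventional and observational least squares estimators are independent, with

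$$\hat\alpha_I\sim\mathcal N(\alpha,\Sigma),\qquad \hat\alpha_O\sim\mathcal N(\alpha+\Delta,\Sigma_O).\tag{1}$$

We take (1) as our model. The effect $\alpha$ and the confounding bias $\Delta$ are unrestricted. The covariances are known and positive definite (see Remark 4.4 for an estimated noise variance). We put

$$D=\hat\alpha_O-\hat\alpha_I,\qquad S=\Sigma+\Sigma_O .$$

**Assessing Estimator Quality.** We measure improvement over the experiment alone.

**Definition 3.1 (Gain).** The gain of an estimator $\hat\alpha$ in coordinate $k$ is
$$\mathrm{Gain}_k(\hat\alpha)=\Sigma_{kk}-\mathbb E(\hat\alpha_k-\alpha_k)^2 .$$
Its total gain is $\mathrm{Gain}(\hat\alpha)=\sum_k\mathrm{Gain}_k(\hat\alpha)$. The estimator is *safe* if its total gain is nonnegative for all $(\alpha,\Delta)$.

A *rule* is a measurable map $g:\mathbb R^p\to\mathbb R^p$, identified with the translation equivariant estimator $\hat\alpha_I+g(D)$. Its gain depends on the parameters only through $\Delta$. Let $\partial_k$ denote the derivative with respect to $D$ in the direction $\Sigma e_k$. For Lipschitz $g$, Stein's identity applied conditionally on $\hat\alpha_O$ gives

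$$\mathrm{Gain}_k(g)=\mathbb E\,[\,2\partial_kg_k-g_k^2\,].\tag{2}$$

**Matrix Weights.** For a fixed matrix $W$, let $\hat\alpha_W=W\hat\alpha_I+(I-W)\hat\alpha_O$, and define

$$T=(I-W)D,\qquad M=(I-W)\Sigma .$$

Then $\hat\alpha_W=\hat\alpha_I+T$ and $\partial_kT_k=M_{kk}$, so

$$\mathrm{Gain}_k(\hat\alpha_W)=2M_{kk}-\mathbb E\,T_k^2.\tag{3}$$

An important family is

$$W_\Gamma=(\Sigma_O+\Gamma)(S+\Gamma)^{-1},\quad \Gamma\succeq0,\qquad\text{for which}\quad M=\Sigma(S+\Gamma)^{-1}\Sigma .\tag{4}$$

The choice $\Gamma=\Delta\Delta^\top$ gives the oracle of Kladny et al. (2023). Among all rules, $W_\Gamma$ maximizes the average gain over $\Delta\sim\mathcal N(0,\Gamma)$, and the maximum is $\operatorname{Tr}M$ (see App. A).

We call $W$ *normalized* if $0\le M_{kk}\le\Sigma_{kk}$ for all $k$. Every $W_\Gamma$ is normalized, as is the weight matrix of data pooling. Any other matrix can be normalized by multiplying row $k$ of $I-W$ by $0$ if $M_{kk}<0$, and by $\Sigma_{kk}/M_{kk}$ if $M_{kk}>\Sigma_{kk}$. This never lowers any $\mathrm{Gain}_k$ (App. A.2).

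**The de Gennes Constant.** Consider the lowest eigenvalue of $-d^2/dz^2+z^2$ on the half-line $(-\xi,\infty)$, with a Neumann boundary condition. Its minimum over $\xi\in\mathbb R$ is denoted by $\Theta$. We use two published facts. The minimum is attained at $\xi=\sqrt\Theta$ (Dauge and Helffer, 1993; Fournais and Helffer, 2010, §3.2), and $\Theta=0.5901\ldots$ (Bonnaillie-Noël, 2012).

## 4 Coordinatewise Convex Estimators

**Definition 4.1 (Coordinatewise Convexity).** An estimator $\hat\alpha$ is *coordinatewise convex* if $\hat\alpha_k$ always lies between $\hat\alpha_{I,k}$ and $\hat\alpha_{O,k}$, for every $k$. Equivalently, it uses a weight matrix $\mathrm{diag}(w)$ with a possibly data-dependent $w\in[0,1]^p$.

Given $W$, we seek such an estimator with

$$\mathrm{Gain}(\hat\alpha)\ \ge\ c\cdot\mathrm{Gain}(\hat\alpha_W)\qquad\text{for all }(\alpha,\Delta),\tag{5}$$

where the constant $c>0$ should not depend on the problem.

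### 4.1 Limits of Existing Approaches

The three obvious candidates all fail.

**Proposition 4.1.** *Let $p\ge2$ and $c>0$. For each of the following classes, there are $\Sigma,\Sigma_O,W$ for which no member of the class satisfies (5):*

1. *scalar weights that are arbitrary measurable functions of $D$;*
2. *constant diagonal weights;*
3. *the estimator that clips each coordinate of $\hat\alpha_W$ to the interval between $\hat\alpha_{I,k}$ and $\hat\alpha_{O,k}$.*

The proof is given in App. A.1. Clipping fails because it does nothing when $T_k$ points away from the observational estimate. By (2), gain comes from the *slope* of a rule, so a good rule must stay responsive in part of that region.

### 4.2 Optimal Conversion of a Weight Matrix

We therefore replace the positive part by a smooth function. Let $t_0=-\sqrt{2\Theta}$ and $\kappa=(1-\Theta)/2$. Set $\psi(t)=0$ for $t\le t_0$, and

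$$\psi(t)=t+2\,\frac{\int_0^\infty s^{\kappa}\,e^{-s^2/2-ts}\,ds}{\int_0^\infty s^{\kappa-1}e^{-s^2/2-ts}\,ds}\qquad\text{for }t>t_0 .$$

This function is nonnegative and nondecreasing, and $\psi(t)\approx t$ for large $t$. Its key property, proved in Lemma B.1, is

$$2\psi'(t)-\psi(t)^2\ \ge\ 2\Theta-t^2 .\tag{6}$$

The identity function satisfies (6) with $1$ in place of $\Theta$, but it changes sign.

**Definition 4.2 (Diagonal Conversion).** Let $W$ be normalized and $\lambda\in(0,1]$. If $M_{kk}=0$, put $g^\lambda_k=0$. Otherwise, put $t_k=T_k\sqrt{\lambda/M_{kk}}$ and

$$g^\lambda_k=\operatorname{median}\Big\{-\sqrt{\lambda M_{kk}}\;\psi(-t_k),\ \ D_k,\ \ \sqrt{\lambda M_{kk}}\;\psi(t_k)\Big\}.$$

The estimate moves from $\hat\alpha_{I,k}$ toward $\hat\alpha_{O,k}$ until it arrives or reaches a limit. The matrix $W$ only sets the two limits. Since $g_k^\lambda$ lies between $0$ and $D_k$, the rule is coordinatewise convex.

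**Theorem 4.2 (Retained Gain).** *Let $W$ be any fixed matrix, and let $g^\Theta$ be the conversion of its normalization with $\lambda=\Theta$. Then, for every $k$ and every $(\alpha,\Delta)$,*
$$\mathrm{Gain}_k(g^\Theta)\ \ge\ \Theta^2\,\mathrm{Gain}_k(\hat\alpha_W).$$

The proof is given in App. A.2. Where the matrix helps, the conversion keeps at least 34.8% of the benefit. Where the matrix hurts, the conversion suffers at most 34.9% of the harm.

To state the converse, define the *effective rank* $\rho=\operatorname{Tr}M/\|M\|$.

**Theorem 4.3 (Optimality of the Constant).** *Let $p\ge2$ and $c>\Theta^2$. There are covariances $\Sigma=\Sigma_O$ and a matrix $W_\Gamma$ of the form (4), with $\rho\ge p-2$, for which no coordinatewise convex estimator satisfies (5).*

The proof is given in App. A.3. It covers all measurable functions of $(\hat\alpha_I,\hat\alpha_O)$, whether equivariant or not. In the hard instance, all treatments share a large bias, and one precisely measured effect reveals it. A matrix can subtract this bias and then correct the other effects in either direction. A coordinatewise convex estimator can move each effect in only one direction.

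**Remark 4.4 (Estimated Variance).** Suppose that $\Sigma$ is known up to the noise variance $\sigma^2$, and that $\hat\sigma^2\sim\sigma^2\chi^2_\nu/\nu$ is an independent estimate. Let $W$ be fixed and normalized, as for data pooling. If Def. 4.2 uses $M_{kk}\hat\sigma^2/\sigma^2$ in place of $M_{kk}$, the bound of Thm. 4.2 decreases by at most $\Theta M_{kk}\sqrt{2/\nu}$ (App. A.2).

### 4.3 Safe Estimators

A fixed matrix $W\ne I$ has unbounded error as $\Delta$ varies. We can remove this danger by decreasing $\lambda$ when the studies disagree strongly. Our benchmark is an oracle that knows $\Delta$ and picks the best matrix on the segment from $I$ to $W$.

**Theorem 4.5 (Safe Conversion).** *Let $W$ be normalized with $\rho\ge9$. Let $\hat g$ be the rule of Def. 4.2 with*
$$\lambda=\Theta\,\min\Big\{1,\ \frac{\operatorname{Tr}M-6\|M\|}{\|T\|^2}\Big\}.$$
*Then $\hat g$ is coordinatewise convex and, for every $(\alpha,\Delta)$,*
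$$\mathrm{Gain}(\hat g)\ \ge\ \Theta^2\Big(1-\frac6\rho\Big)^2\max_{0\le s\le1}\mathrm{Gain}\big(\hat\alpha_{sW+(1-s)I}\big)\ >\ 0 .$$

The proof is given in App. A.4. By Thm. 4.3, the limiting constant $\Theta^2$ as $\rho\to\infty$ is optimal. Asymptotically, safety therefore adds nothing to the worst-case price of coordinatewise convexity.

For an illustration, take $p=30$, $\Sigma=\Sigma_O=I$ and $W=W_\Gamma$ with $\Gamma=R\,\mathbf 1\mathbf 1^\top$. This describes a bias that is common to all treatments. As $R\to\infty$, the fraction of the average gain available to scalar or constant diagonal weights tends to zero (App. A.1). Since $\rho\ge29$, the rule $\hat g$ keeps more than 21% for every $R$.

### 4.4 Arbitrary Covariance Structure

Thm. 4.5 needs a large effective rank. We now drop this condition and compare with all safe rules, including those with data-dependent weight matrices.

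Let $G_{\rm all}(\Gamma)$ be the supremum, over safe rules, of the average gain under $\Delta\sim\mathcal N(0,\Gamma)$. Let $G_{\rm diag}(\Gamma)$ be the same supremum over safe, coordinatewise convex rules. Denote the eigenvalues of the matrix $M$ in (4) by $\mu_1\ge\dots\ge\mu_p$, and put

$$\tau_i=\sum_{j\ge i}\mu_j,\qquad \ell=\log\frac{\tau_2}{\tau_3},\qquad \Lambda=\frac{\sqrt{\tau_1\tau_2}}{4+\ell}.$$

**Theorem 4.6 (Comparison With All Safe Rules).** *Let $p\ge3$. For all $\Sigma,\Sigma_O$ and all $\Gamma\succeq0$, we have $G_{\rm diag}(\Gamma)\ge\Lambda/90$. If $\Gamma\succeq S$, then*
$$\Lambda/90\ \le\ G_{\rm diag}(\Gamma)\ \le\ G_{\rm all}(\Gamma)\ \le\ 64\,\Lambda .$$

The proof is given in App. A.5. The condition $\Gamma\succeq S$ says that the anticipated bias is at least as large as the sampling error.

In particular, diagonal weights in $[0,1]$ can dominate $\hat\alpha_I$ whenever $p\ge3$, regardless of the correlations. For $p\le2$ no rule can, by the admissibility of the usual estimator of a normal mean (Stein, 1956). For comparison, Tan's (2015) bound (21) for his unconstrained estimator, in the case $\Sigma_O=0$, guarantees a gain of at most $3\tau_3$. For eigenvalues $(K,1,1)$ this stays bounded, whereas $\Lambda$ grows like $\sqrt K$.

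## 5 Discussion

**The Role of the Matrix.** Our weights still share information across treatments, because $w_k$ depends on all of $D$ through $T_k$. The results separate this sharing from the freedom to leave the interval between the two findings. For a fixed matrix, that freedom is worth a factor of at most $\Theta^{-2}\approx2.87$ in gain.

**Beyond Linear Confounding.** Thms. 4.2 and 4.5 use only that $\hat\alpha_O$ is independent of $\hat\alpha_I$ and has finite second moments. They therefore also hold under nonlinear or non-Gaussian confounding, provided $\hat\alpha_I$ remains Gaussian. Our impossibility results concern model (1). They do not account for the additional parameter constraints of a fully specified Gaussian structural model (Ilse et al., 2021).

**Limitations.** The constants in Thm. 4.6 are crude, and its rule comes from a minimax argument rather than a formula. We do not know whether every safe rule with a *data-dependent* weight matrix can be converted while keeping a universal fraction of its gain at each $\Delta$. Thm. 4.6 establishes this only on average.

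## 6 Conclusion

We have determined the cost of requiring every combined effect estimate to lie between its interventional and observational counterparts. Relative to a fixed weight matrix, the largest fraction of the gain that can always be kept is exactly the square of the de Gennes constant. An explicit estimator attains it. Relative to all safe rules, the requirement costs at most a universal factor in average gain over a sufficiently spread Gaussian bias.

# Appendix

## A Proofs

We first record a formula for average gains. Put $y=\Sigma^{-1}D$, so that $\partial_k=\partial/\partial y_k$. Given $\Delta$, the vector $y$ is Gaussian with mean $\Sigma^{-1}\Delta$ and precision $P=\Sigma S^{-1}\Sigma$. Moreover,
$$\mathbb E[\alpha-\hat\alpha_I\mid D]=\Sigma S^{-1}(D-\Delta),$$
which is minus the gradient of the log density of $y$.

Let $\pi$ be a finite measure on $\Delta$, and let $f$ be the resulting mixture density of $y$. For every rule $g$, it follows that

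$$\int \mathrm{Gain}(g)\,d\pi=\int\big(2g^\top b-\|g\|^2\big)f\,dy,\qquad b=-\nabla\log f,\tag{A}$$

where both sides may equal $-\infty$. For $\pi=\mathcal N(0,\Gamma)$, the density $f$ is that of $\mathcal N(0,M^{-1})$ with $M$ from (4), and $b=My=(I-W_\Gamma)D$. Hence $W_\Gamma$ maximizes (A), with value $\operatorname{Tr}M$.

### A.1 Proposition 4.1

*Proof.* Let $\Sigma=\Sigma_O=I$.

For classes 1 and 2, take $\Gamma=R\mathbf 1\mathbf 1^\top$, $V=2I+\Gamma$ and $W=W_\Gamma$. We average over $\Delta\sim\mathcal N(0,\Gamma)$. Then $D=V^{1/2}\zeta$ with $\zeta$ standard normal, and $b=V^{-1}D$. The average gain of $\hat\alpha_W$ is $\operatorname{Tr}V^{-1}\ge(p-1)/2$. By (A), a rule parallel to $D$ has average gain at most

$$\mathbb E\frac{(D^\top V^{-1}D)^2}{\|D\|^2}=\mathbb E\frac{\|\zeta\|^4}{2\|\zeta\|^2+R(\mathbf 1^\top\zeta)^2}.$$

This tends to $0$ as $R\to\infty$, by dominated convergence. A rule $g_k=c_kD_k$ with constant $c_k$ has average gain $\sum_k\big(2c_k-c_k^2(2+R)\big)\le p/(2+R)$. So (5) fails in both classes for large $R$.

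For class 3, let $T_1=\epsilon(D_1-D_2)$ and $T_k=0$ for $k>1$. Take $\Delta_1=\epsilon^{-1/2}$ and $\Delta_2=2\epsilon^{-1/2}$. By (3), $\mathrm{Gain}(\hat\alpha_W)=\epsilon-4\epsilon^2$. The clipped rule vanishes outside the event $B=\{D_1<0\}\cup\{D_1>D_2\}$, and $\mathbb P(B)\le2e^{-1/(8\epsilon)}$. Its gain is thus at most
$$\mathbb E[(\hat\alpha_{I,1}-\alpha_1)^2 1_B]\le\sqrt{3\,\mathbb P(B)}=o(\epsilon).\qquad\square$$

### A.2 Theorem 4.2 and Remark 4.4

*Proof.* We first check that normalization does no harm. If $M_{kk}<0$, then (3) is negative, and setting the row to zero improves it. Suppose $M_{kk}>\Sigma_{kk}$. Since $M_{kk}=\mathbb E[(\alpha_k-\hat\alpha_{I,k})T_k]$, Cauchy–Schwarz gives $M_{kk}^2\le\Sigma_{kk}\mathbb ET_k^2$. The concave function $s\mapsto2sM_{kk}-s^2\mathbb ET_k^2$ therefore peaks at some $s\le\Sigma_{kk}/M_{kk}<1$. Its value at $\Sigma_{kk}/M_{kk}$ is then at least its value at $1$.

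Now let $W$ be normalized, and fix $\lambda\in(0,1]$. We claim that, almost everywhere,

$$2\partial_kg^\lambda_k-(g_k^\lambda)^2\ \ge\ 2\Theta\lambda M_{kk}-\lambda^2T_k^2.\tag{B}$$

This is clear if $M_{kk}=0$. Otherwise, write $g^\pm_k=\pm\sqrt{\lambda M_{kk}}\,\psi(\pm t_k)$. Since $\partial_kt_k=\sqrt{\lambda M_{kk}}$, we have $\partial_kg_k^\pm=\lambda M_{kk}\psi'(\pm t_k)$. By (6),

$$2\partial_kg_k^\pm-(g_k^\pm)^2\ \ge\ \lambda M_{kk}(2\Theta-t_k^2)=2\Theta\lambda M_{kk}-\lambda^2T_k^2 .$$

The median of three Lipschitz functions is Lipschitz, and almost everywhere it has the gradient of the function it selects. It remains to treat the case $g_k^\lambda=D_k$.

In that case $D_k^2\le(g_k^\pm)^2$, where $\pm$ is the sign of $D_k$. Also, $\psi'\le1$ and normalization give $\partial_kD_k=\Sigma_{kk}\ge\partial_kg_k^\pm$. Hence
$$2\partial_kD_k-D_k^2\ge2\partial_kg_k^\pm-(g_k^\pm)^2,$$
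which proves (B). For $\lambda=\Theta$, the right side of (B) is $\Theta^2(2M_{kk}-T_k^2)$. The theorem follows from (2) and (3).

For the remark, condition on $\hat M=M_{kk}\hat\sigma^2/\sigma^2$. We still have $\partial_kg_k^\pm=\Theta M_{kk}\psi'$. The same argument therefore bounds $2\partial_kg_k-g_k^2$ from below by

$$\Theta\hat M(2\psi'-\psi^2)-2\Theta(\hat M-M_{kk})\psi'\ \ge\ \Theta^2(2\hat M-T_k^2)-2\Theta(\hat M-M_{kk})_+ .$$

Finally, $\mathbb E\hat M=M_{kk}$ and $2\,\mathbb E(\hat M-M_{kk})_+=\mathbb E|\hat M-M_{kk}|\le M_{kk}\sqrt{2/\nu}$. $\square$

### A.3 Theorem 4.3

*Proof.* Fix $\epsilon\in(0,1/2)$ with $c(1-2\epsilon)>\Theta^2$. For $\eta>0$, let

$$\Sigma=\Sigma_O=\mathrm{diag}(1,\dots,1,\eta),\qquad \Gamma=(\epsilon^{-1}-2)\,\mathrm{diag}(1,\dots,1,0)+\eta^{-1}\mathbf 1\mathbf 1^\top .$$

As $\eta\to0$,

$$x^\top(S+\Gamma)^{-1}x=\min_{z\in\mathbb R}\Big\{\eta z^2+\epsilon\sum_{k<p}(x_k-z)^2+\frac{(x_p-z)^2}{2\eta}\Big\}\longrightarrow\epsilon\sum_{k<p}(x_k-x_p)^2 .$$

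Hence $I-W_\Gamma=\Sigma(S+\Gamma)^{-1}$ converges to the matrix for which $T_k=\epsilon(D_k-D_p)$ for $k<p$ and $T_p=0$. Also $M\to\mathrm{diag}(\epsilon,\dots,\epsilon,0)$, so $\rho\to p-1$.

We put a prior on the parameters. Let $\zeta_1,\dots,\zeta_{p-1}$ be independent with the density $v^2$ of Lemma B.1(iv). For $L>0$, set

$$\Delta_k=L+\epsilon^{-1/2}\zeta_k\quad(k<p),\qquad\Delta_p=L,\qquad\alpha=-\Delta .$$

By (3) and $\mathbb E\zeta_k^2=1$, the average gain of $\hat\alpha_{W_\Gamma}$ tends to $(p-1)\epsilon(1-2\epsilon)$ as $\eta\to0$, for each fixed $L$.

Let $\hat\alpha$ be coordinatewise convex. Its gain in coordinate $p$ is at most $\eta$. Fix $k<p$, and put
$$g=\hat\alpha_k-\hat\alpha_{I,k},\qquad \xi=\alpha_k-\hat\alpha_{I,k},\qquad z=-\hat\alpha_{I,k}=\Delta_k+\xi .$$
The average gain in coordinate $k$ is $\mathbb E[2g\xi-g^2]$. Since $\alpha+\Delta=0$, all data other than $z$ are independent of $(\Delta_k,\xi)$. Thus $\mathbb E[\xi\mid\text{data}]=-f'(z)/f(z)$, where $f$ is the density of $z$.

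On $\{D_k\ge0\}$, coordinatewise convexity forces $g\ge0$. On the complement we use $2g\xi-g^2\le\xi^2$. This gives

$$\mathbb E[2g\xi-g^2]\le\int\frac{(-f')_+^2}{f}+\delta_L,\qquad \delta_L=\mathbb E\big[\xi^2 1_{\{D_k<0\}}\big].$$

The term $\delta_L$ does not depend on $\eta$, and it tends to $0$ as $L\to\infty$.

The density of $\Delta_k$ has the form $\tilde v^2$ on a half-line $[a,\infty)$, with $4\int\tilde v'^2\le\epsilon\Theta^2$. Extend $\tilde v$ and $\tilde v'$ by zero, and let $\varphi$ be the standard normal density. Then $f=\tilde v^2*\varphi$ and
$$f'=\tilde v(a)^2\varphi(\cdot-a)+(2\tilde v\tilde v')*\varphi .$$
The first term, which comes from the jump at $a$, is nonnegative. By Cauchy–Schwarz, $(-f')_+^2\le4f\cdot(\tilde v'^2*\varphi)$. The integral above is therefore at most $\epsilon\Theta^2$.

The average gain of $\hat\alpha$ is thus at most $(p-1)(\epsilon\Theta^2+\delta_L)+\eta$. Choose $L$ large and then $\eta$ small. This bound is then less than $c$ times the average gain of $\hat\alpha_{W_\Gamma}$, so (5) fails. $\square$

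### A.4 Theorem 4.5

*Proof.* Write $\tau=\operatorname{Tr}M$, $\mu=\|M\|$, $Q=\|T\|^2$ and $a=\tau-6\mu$. Since $\rho\ge9$, we have $\tau\le3a$. The rule $\hat g$ is Lipschitz. By (B) and the chain rule, almost everywhere

$$\sum_k\big(2\partial_k\hat g_k-\hat g_k^2\big)\ \ge\ 2\Theta\lambda\tau-\lambda^2Q-2\sum_k|r_k|\,|\partial_k\log\lambda|,$$

where $r_k$ is the derivative of the selected branch of the median with respect to $\log\lambda$.

On $\{Q<a\}$, the last sum vanishes. On $\{Q>a\}$, we have $\lambda Q=\Theta a$ and $\partial_k\log\lambda=-2(M^\top T)_k/Q$. Hence
$$\sum_k(\partial_k\log\lambda)^2\le4\mu^2/Q .$$
Either $r_k=0$, or $|r_k|=\frac12\sqrt{\lambda M_{kk}}\,|\psi(t)+t\psi'(t)|$ with $t=\pm t_k$. By Lemma B.1(iii),

$$\sum_kr_k^2\le\lambda^2Q+(1-\Theta)\lambda\tau=\lambda^2Q\Big(1+\frac{(1-\Theta)\tau}{\Theta a}\Big)\le\lambda^2Q\Big(\frac3\Theta-2\Big).$$

Cauchy–Schwarz and $\Theta\ge0.59$ now give
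$$2\sum_k|r_k||\partial_k\log\lambda|\le4\mu\lambda\sqrt{3/\Theta-2}\le7.03\,\mu\lambda\le12\,\Theta\mu\lambda .$$
On both sets, we conclude that

$$\sum_k\big(2\partial_k\hat g_k-\hat g_k^2\big)\ \ge\ 2\Theta\lambda a-\lambda^2Q=\Theta^2\max_{0\le s'\le1}\big(2s'a-s'^2Q\big).$$

For any fixed $s\in[0,1]$, the choice $s'=sa/\tau$ bounds the right side from below by $\Theta^2(a/\tau)^2(2s\tau-s^2Q)$. By (3), the expectation of $2s\tau-s^2Q$ is the gain of the matrix $sW+(1-s)I$. This gain is positive for small $s>0$. The claim follows from (2). $\square$

### A.5 Theorem 4.6

*Proof.* Let $\pi_0=\mathcal N(0,\Gamma)$, and let $f_0$ be the density of $\mathcal N(0,M^{-1})$.

**Step 1: Duality.** Identify coordinatewise convex rules with their weights in $L^\infty(\mathbb R^p;[0,1]^p)$. This set is convex and weak-* compact. For a finitely supported measure $\pi_1\ge0$, put
$$F(g,\pi_1)=\int\mathrm{Gain}(g)\,d(\pi_0+\pi_1).$$
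By (A), $F$ is concave and weak-* upper semicontinuous in the weights. It is affine in $\pi_1$. Under these conditions, the minimax theorem of Fan (1953) gives $\max_g\inf_{\pi_1}F=\inf_{\pi_1}\max_gF$.

The inner infimum on the left is $-\infty$ unless $g$ is safe, in which case it is the average gain under $\pi_0$. So the left side equals $G_{\rm diag}$. It suffices to show that $\max_gF\ge\Lambda/90$ for each $\pi_1$.

**Step 2: One-sided control along lines.** Fix $\pi_1$, and take $f$ and $b$ from (A) with $\pi=\pi_0+\pi_1$. Then $f\ge f_0$, and $f$ is a finite sum of Gaussian functions. Let $h=\sqrt f$. Let $\Omega_k$ be the set on which $b_k$ lies between $0$ and $D_k$, and put $q_k=|\partial_kh|1_{\Omega_k}$. The rule $g_k=b_k1_{\Omega_k}$ is coordinatewise convex, so

$$\max_gF\ \ge\ \sum_k\mathcal E_k,\qquad \mathcal E_k=4\int q_k^2 .$$

The function $f(y)e^{y^\top Py/2}$ is a Laplace transform and hence log-convex. Therefore $\partial_kb_k\le P_{kk}<\Sigma_{kk}=\partial_kD_k$. On each line parallel to the $y_k$-axis, $D_k-b_k$ thus increases through zero at a single point.

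To the right of that point, $b_k>0$ implies membership in $\Omega_k$. To its left, $b_k<0$ does. Start at a maximizer of $h$ on the line and move away from that point. Then $h$ tends to $0$, and $q_k=|\partial_kh|$ wherever $h$ is decreasing along the way. Consequently, for every bounded Borel function $\phi\ge0$,

$$\int_0^{\max_{\rm line}h}\phi(s)\,ds\ \le\ \int_{\rm line}\phi(h)\,q_k\,dy_k .\tag{C}$$

**Step 3: Reduction to three coordinates.** View $M$ as the Gram matrix of the columns of $M^{1/2}$. Draw indices $k_1,k_2,k_3$ in turn, as follows. Let $d_i(k)$ be the squared distance of column $k$ from the span of the $i-1$ columns already drawn. Choose $k_i=k$ with probability $d_i(k)/\sum_jd_i(j)$. The three indices are distinct.

Projecting out $i-1$ directions reduces the trace of $M$ by at most $\mu_1+\dots+\mu_{i-1}$. Hence $\sum_jd_i(j)\ge\tau_i$. With $c_i=\tau_i/d_i(k_i)$, it follows that

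$$\mathbb E\sum_{i=1}^3c_i\,\mathcal E_{k_i}\ \le\ 3\sum_k\mathcal E_k .\tag{D}$$

Fix the triple and all other coordinates of $y$, and substitute $y_{k_i}=\sqrt{c_i}\,\tilde y_i$. In the new variables, (C) holds with $\sqrt{c_i}\,q_{k_i}$ in place of $q_{k_i}$. The restriction of $f_0$ is a multiple of a Gaussian density. Its precision matrix has Cholesky pivots $c_id_i(k_i)=\tau_i$.

Apply Lemma B.2 on this three-dimensional slice. The Jacobian appears on both sides and cancels. Integrating over the other coordinates yields
$$\sum_ic_i\mathcal E_{k_i}\ge\frac{\Lambda}{30}\int f_0=\frac\Lambda{30}.$$
Together with (D), this proves the lower bound.

**Step 4: Upper bound.** Let $\Gamma\succeq S$. Under $\pi_0$, the mean $\Sigma^{-1}\Delta$ of $y$ has precision $\Sigma\Gamma^{-1}\Sigma\preceq2M$. Suppose that $H^2$ is integrable and bounds the density of this mean from above. By (A) and Cauchy–Schwarz, every safe rule satisfies

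$$\int\mathrm{Gain}(g)\,d\pi_0\ \le\ \int\mathrm{Gain}(g)\,H^2\ \le\ \int\frac{\|\nabla f\|^2}{f}\ \le\ 4\int\|\nabla H\|^2,$$

where $f$ is now the convolution of $H^2$ with the $\mathcal N(0,P^{-1})$ density.

Rotate coordinates so that $\Sigma\Gamma^{-1}\Sigma=\mathrm{diag}(\nu_j)$, with decreasing entries $\nu_j\le2\mu_j$. The square root of the prior density factors as $u(y_1,y_2)\,\bar u(y_3,\dots,y_p)$, where both factors have unit $L^2$ norm. Moreover, $4\int\|\nabla\bar u\|^2=\sum_{j\ge3}\nu_j\le2\tau_3$.

Let $u_s$ solve the planar heat equation $\partial_su_s=\nabla^2u_s$ with $u_0=u$. Put $\chi(s)=\prod_{i\le2}(1+s\nu_i)^{-1/2}$. Gaussian integration gives
$$u_s\ge\chi(s)\,u,\qquad \int u\,u_s=\chi(s/2)\le2\chi(s).$$
With $\beta=\tau_3/2$, define

$$B=\int_0^\infty e^{-\beta s}\chi(s)\,ds,\qquad U=\frac1B\int_0^\infty e^{-\beta s}u_s\,ds,\qquad H=U\bar u .$$

Then $U\ge u$ and $(\beta-\nabla^2)U=u/B$. Hence

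$$4\int\|\nabla H\|^2\le4\int\big(\|\nabla U\|^2+\beta U^2\big)=\frac4B\int Uu\le\frac8B .$$

Since $\nu_i\le2\tau_i$, we have $\chi(s)\ge\sqrt{\tau_2/\tau_1}\,/(1+2s\tau_2)$. We use the inequality $\int_0^\infty e^{-zx}(1+x)^{-1}dx\ge\frac12\log(1+2/z)$ (Abramowitz and Stegun, 1964, 5.1.20) with $z=\tau_3/(4\tau_2)$. It gives

$$B\ \ge\ \frac{\log(1+8\tau_2/\tau_3)}{4\sqrt{\tau_1\tau_2}}\ \ge\ \frac{2+\ell}{4\sqrt{\tau_1\tau_2}}\ \ge\ \frac1{8\Lambda}.$$

Thus $G_{\rm all}\le64\Lambda$. $\square$

## B Additional Lemmas

**Lemma B.1.** *The following statements hold.*

*(i) The function $\psi$ is continuously differentiable, with $\psi\ge0$ and $0\le\psi'\le1$.*

*(ii) Inequality (6) holds on $\mathbb R$.*

*(iii) For all $t$, we have $(\psi(t)+t\psi'(t))^2\le4t^2+4(1-\Theta)$.*

*(iv) There is a smooth function $v$ on a half-line $[a,\infty)$ with $\int v^2=\int t^2v^2=1$ and $4\int v'^2\le\Theta^2$.*

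*Proof.* Let $F(t)=\int_0^\infty s^{\kappa-1}e^{-s^2/2-ts}ds$ and $u=e^{-t^2/4}F$. Integration by parts gives $F''-tF'=\kappa F$, so
$$-4u''+t^2u=2\Theta u .$$
Up to scale, $u$ is the only solution of this equation that is square integrable at $+\infty$.

Substitute $t=\sqrt2z$ in the definition of $\Theta$. This shows that $2\Theta$ is a Neumann eigenvalue of $-4\,d^2/dt^2+t^2$ on $(t_0,\infty)$. The eigenfunction must be a multiple of $u$, so $u'(t_0)=0$. On $(t_0,\infty)$ we have $\psi=-2u'/u$, and therefore

$$2\psi'-\psi^2=2\Theta-t^2 .\tag{E}$$

It follows that $\psi$ and $\psi'$ both tend to $0$ at $t_0$, so $\psi$ is continuously differentiable. For $t\le t_0$, the right side of (6) is nonpositive. This proves (ii).

For (i), note that $\psi'=1-2(\log F)''\le1$ on $(t_0,\infty)$, since $F$ is log-convex. Differentiating (E) gives $\psi''=\psi\psi'-t$. Hence $\psi'\exp(-\int_{t_0}^t\psi)$ is nondecreasing on $[t_0,0]$, and $\psi'\ge0$ there. For $t\ge0$ we have $\psi>t$, so (E) gives $\psi'\ge\Theta$. Thus $\psi$ is nondecreasing, and hence nonnegative.

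For (iii), (E) and $\psi'\le1$ give $\psi^2\le t^2+2(1-\Theta)$, which also holds for $t\le t_0$. Now use $(\psi+t\psi')^2\le2\psi^2+2t^2$.

For (iv), normalize $u$ in $L^2(t_0,\infty)$, and put $J=4\int u'^2$ and $V=\int t^2u^2$. The eigenvalue equation and $u'(t_0)=0$ give $J+V=2\Theta$, so $JV\le\Theta^2$. Take $v(t)=V^{1/4}u(\sqrt V\,t)$. $\square$

**Lemma B.2.** *Let $h\ge0$ be continuous on $\mathbb R^3$ with Gaussian decay, and let $q_1,q_2,q_3\ge0$ satisfy (C) on all axis-parallel lines. Suppose that $h^2\ge\omega\varphi$, where $\omega>0$ and $\varphi$ is a Gaussian density. Assume that the precision matrix of $\varphi$ is $C\,\mathrm{diag}(\tau_1,\tau_2,\tau_3)\,C^\top$, with $C$ unit lower triangular. Then*
$$4\sum_{k=1}^3\int q_k^2\ \ge\ \omega\Lambda/30 .$$

*Proof.* Assume that $\varphi$ is centered. Put
$$r=2\tau_2^{-1/2},\qquad L=2\tau_3^{-1/2},\qquad \eta^2=\omega\,e^{-1}(2\pi)^{-3/2}\sqrt{\tau_1\tau_2\tau_3}.$$
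Divide $h$ and the $q_k$ by $\eta$, which preserves (C). After this rescaling, let $E=\sum_k\int q_k^2$. We will show that

$$E\ \ge\ \frac{L}{5.5\,(4+\ell)} .\tag{F}$$

This implies the lemma, because $8/\big(5.5\,e\,(2\pi)^{3/2}\big)>1/30$. Inequality (F) is immediate if $E>L/22$, so assume $E\le L/22$.

*Volume bound.* By (C) with $\phi(s)=4s^3$ on the range of $h$, we have $h^4\le4\int h^3q_k\,dy_k$ for each $k$. Multiply the square roots of these three inequalities and integrate. The Loomis–Whitney and Cauchy–Schwarz inequalities give

$$\int h^6\le\prod_k\Big(4\int h^3q_k\Big)^{1/2}\le8\Big(\int h^6\Big)^{3/4}\prod_k\Big(\int q_k^2\Big)^{1/4}.$$

Hence $\int h^6\le(16E/3)^3$. The set $\{h\ge1/2\}$ therefore has volume at most $(64E/3)^3\le L^3$. It follows that the values $y_3\in[-L/2,L/2]$ whose slice of this set has area at most $2L^2$ form a set of length at least $L/2$.

*Energy in one slice.* Fix such a $y_3$. With $z=C^\top y$, we have $h\ge1$ wherever $z_1=0$ and $|z_2|\le r/2$. So the projection of $\{h\ge1\}$ onto the $y_2$-axis has length at least $r$.

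For $s\in[1/2,1]$, let $A(s)$ be the area of $\{h\ge s\}$ within the slice. The product of the lengths of its two coordinate projections is at least $A(s)$. Their sum is thus at least $N(A(s))$, where $N(x)=\max\{r,2\sqrt x\}$.

Apply (C) with $\phi(s)=1_{[1/2,1]}(s)/N(A(s))$, and integrate over all lines of the slice in both directions. This gives

$$\frac12\le\int_{\rm slice}\phi(h)(q_1+q_2)\le\Big(\int_{\rm slice}\phi(h)^2\Big)^{1/2}\Big(2\int_{\rm slice}(q_1^2+q_2^2)\Big)^{1/2}.$$

The decreasing rearrangement $h^*$ of $h$ on the slice satisfies $|\{h\ge h^*(x)\}|\ge x$. Therefore

$$\int_{\rm slice}\phi(h)^2\le\int_0^{2L^2}\frac{dx}{N(x)^2}=\frac14\Big(1+\log\frac{8L^2}{r^2}\Big)\le\frac{4+\ell}4 .$$

Each of these slices thus satisfies $\int_{\rm slice}(q_1^2+q_2^2)\ge1/(2(4+\ell))$. Integrating over $y_3$ gives $E\ge L/(4(4+\ell))$, which proves (F). $\square$
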